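# EFFICIENT DISTRIBUTED EMPIRICAL LIKELIHOOD WITH CORRUPTED DATA SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper extends distributed empirical likelihood (DEL) inference to the case in which up to $b$ of the $K$ data sources have a different parameter or send arbitrary messages. The sources may differ in size, distribution, and estimating function. Let $n$ be the total sample size and $w_k$ the share of source $k$. We assume uniform regularity conditions with $\alpha>2$ moments, $K=o(n)$, and known values of $b$, $\alpha$, and a bound on the optimal weights. We construct an estimator with the efficient normal limit of the uncorrupted problem, and a likelihood ratio with a chi-square limit, provided that $\sum_k w_k\min(1,b^2w_k)\to0$ and $b=o(n^{(\alpha-2)/(2\alpha-2)})$. If either condition fails, no estimator has this limit uniformly, even for a common mean. For a scalar parameter, under further moment and nondegeneracy conditions, the method attains the exact local minimax error probability when $b$ is of critical order. For equal sizes, we also obtain the exact error constant for larger $b=o(K)$. The construction bounds the score of each source by optional stopping, which preserves its zero mean.

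*Key words and phrases:* Byzantine failure, data integration, estimating equations, minimax inference, optional stopping.

## 1. Introduction

An integrative analysis gains precision by combining many data sources, but it becomes harder to vouch for every source as their number grows. One hospital may code an outcome differently, another may serve a population with a different effect, and a third may transmit faulty summaries. When subject-level records cannot be shared, the analyst has little opportunity to detect such problems.

Zhou, She and Song (2023) developed a distributed version of the empirical likelihood (EL) method of Owen (1988) and Qin and Lawless (1994). There are $K$ independent sites, and site $k$ holds independent observations $W_{k1},\ldots,W_{kn_k}$ from a law $P_k$ with $E\{g_k(W_{ki};\theta_0)\}=0$. Write $n=\sum_kn_k$ and $w_k=n_k/n$. In scenario **(a)** the sites share one law and one estimating function, and in scenario **(b)** they share only $\theta_0$. Their Theorem 1 gives the efficient normal limit of the DEL.DOC estimator in scenario (a). Their Theorems 3 and 5 give that of the DEL.SIC estimator in scenario (b), when $\min_kn_k\to\infty$ and $K=O(n^{1/2-\delta})$. Their Theorem 6 gives a chi-square limit when, in addition, $\sum_kn_k^{-1/2}\to0$.

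These results require every site to be valid, and one invalid site can destroy them. For a common mean, the target of DEL.DOC is the pooled average, which one site can move arbitrarily. The DEL.SIC criterion is infinite everywhere once two sites have disjoint ranges. A different estimator is therefore needed.

Several works relax these restrictions in part. For valid heterogeneous sites, Gu and Chen (2022) reach $K=o(n^{2/3})$ by bias correction, and Guerre and Wang (2026) study estimated weights under common and random effects. The closest EL result is that of Wang, Du and Sheng (2024), for a mean and equal site sizes $m$. They screen out nearly half of the sites if necessary, but require the faulty means to be separated from the truth by much more than $(m^{-1}\log K)^{1/2}$.

Without separation, Yin et al. (2018) obtain the rate $n^{-1/2}+b/(K\sqrt m)+1/m$ for the median, up to logarithms. Their trimmed mean removes the last term under subexponential tails. Qiao and Valiant (2018) obtain a logarithm-free contamination term for discrete distributions. The normal limits of Minsker (2019) and Tu et al. (2021) for robust aggregates require $K=o(\sqrt n)$ in general. The latter allows $b=o(\sqrt K)$, with efficiency at most $3/\pi$.

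We propose a DEL method based on stopped scores, called DEL.STOP, and prove three results under the conditions in Appendix A. First, if $K=o(n)$, the efficient normal limit and the chi-square limit survive $b$ arbitrary sites whenever
$$
\delta_n=\sum_{k=1}^K w_k\min(1,b^2w_k)+b\,n^{-(\alpha-2)/(2\alpha-2)}\longrightarrow0. \tag{1.1}
$$
No separation, balance of sizes, or accurate initial value is needed, and a single site need not identify $\theta_0$. Second, (1.1) cannot be weakened for any estimator. Third, for a scalar parameter and under the additional conditions of Theorem 3, we find exact minimax constants beyond this threshold. To our knowledge, these results are new even for a common mean when $K$ is much larger than $\sqrt n$.

Several ingredients are borrowed. The clipped score and the least favorable pairs in Section 3 come from Huber (1968) and Rieder (1980). Reproducing a function of a sum by a martingale is a discrete form of the formula of Clark (1970); see also Shafer and Vovk (2001). Weights computed from separate observations appear in Altonji and Segal (1996) and Gu and Chen (2022). Our initial criterion resembles the jackknife criterion in Newey and Windmeijer (2009), and rounding a preliminary estimator is Le Cam's device (van der Vaart (1998, Section 5.7)). The new step is to replace a clipped site score by a stopped martingale that approximates it and has mean exactly zero.

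Section 2 presents the method and the threshold, and Section 3 treats heavier corruption. Section 4 gives examples, and Section 5 discusses limitations. The appendices contain the conditions and the proofs.

## 2. DEL Method with Corrupted Sources

### 2.1. The setting

Let $\theta\in\Xi\subset\mathcal R^p$, with $p$ fixed. Write $g_{ki}(\theta)=g_k(W_{ki};\theta)$, $G_{ki}(\theta)=\partial g_{ki}(\theta)/\partial\theta^T$, and $\mu_k(\theta)=Eg_{ki}(\theta)$. The sensitivity and variability matrices are $S_k=EG_{ki}(\theta_0)$ and $Q_k=\mathrm{Var}\{g_{ki}(\theta_0)\}$. Let $A_k$ satisfy $A_kQ_k=S_k^T$, and define
$$
U_k=\sum_{i=1}^{n_k}A_kg_{ki}(\theta_0),\qquad J_k=A_kQ_kA_k^T,\qquad \bar J=\sum_kw_kJ_k.
$$
For nonsingular $Q_k$, we have $J_k=S_k^TQ_k^{-1}S_k$. The limit of $\bar J$ is then the information matrix $J_{del.sic}$ of Zhou, She and Song (2023).

We call these data *clean*. A *corruption* selects at most $b$ sites, possibly after seeing all clean data, and replaces their messages arbitrarily in every round. This includes replacing their data by samples with other parameter values. The center knows the sizes $n_k$ and the bound $b\ge1$. The sizes, laws, estimating functions, $\theta_0$, $K$, and $b$ may depend on $n$.

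Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $[x]_c$ clips each entry of $x$ to $[-c,c]$. The variable $Z$ is standard normal, with distribution function $\Phi$, and $P_Z$ denotes probability over $Z$ alone.

### 2.2. The DEL.STOP method

Choose levels $1\le B\le L$, and put
$$
\rho=n^{-1/2}+bL/n,\qquad \eta=L\rho,\qquad h=\eta^{1/(p+8)}.
$$
A site is *active* if $2\le n_k\le L^2\eta^{-1/4}$. All messages of inactive sites are set to zero.

Given an initial point $\theta^{(0)}$, let $\hat S_{ki}$ and $\hat Q_{ki}$ be the averages of $G_{kl}(\theta^{(0)})$ and $g_{kl}(\theta^{(0)})g_{kl}(\theta^{(0)})^T$ over $l<i$. Both are zero for $i=1$. With $R$ from Condition (C3), define
$$
A_{ki}=\operatorname*{argmin}_{\|A\|\le R}\mathrm{tr}(A\hat Q_{ki}A^T-2A\hat S_{ki}),\qquad \hat J_{ki}=A_{ki}\hat Q_{ki}A_{ki}^T, \tag{2.1}
$$
taking the minimizer of smallest norm.

The *stopped score* of site $k$ at $\theta$, with level $\lambda$, is computed one coordinate at a time. Let $X_i$ be coordinate $j$ of $A_{ki}g_{ki}(\theta)$, and let $H_i\in[0,1]$ depend only on the preceding observations. Coordinate $j$ of the score is $N_T$, where
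$$
N_i=\sum_{l\le i}H_lX_l,\qquad T=\min\{i:|N_i|\ge\lambda\}\wedge n_k. \tag{2.2}
$$
We use either $H_i\equiv1$ or
$$
H_i=P_Z\Big(\Big|\sum_{l<i}X_l+\{(n_k-i)(\hat J_{ki})_{jj}\}^{1/2}Z\Big|\le L\Big). \tag{2.3}
$$
For a positive semidefinite matrix $J$, let $D_k(J)$ be $J$ with row $j$ multiplied by $P_Z\{|(n_kJ_{jj})^{1/2}Z|\le L\}$, for each $j$. Put $\bar D=\sum_kw_kD_k(J_k)$.

**Algorithm 1.** The DEL.STOP method.

1. For each $\theta\in\Xi\cap h\mathbb Z^p$, site $k$ sends the average $f_k(\theta)$ of $g_{k,2l-1}(\theta)^Tg_{k,2l}(\theta)$ over $l\le n_k/2$. Let $\theta^{(0)}$ minimize $\sum_kw_k[f_k(\theta)]_{\eta^{-1/2}}$ on this grid.
2. Site $k$ computes (2.1), and sends $\hat J_{kn_k}$ and $D_k(\hat J_{kn_k})$. The center clips these at $\eta^{-1/2}$ and sums them with weights $w_k$, obtaining $\hat J$ and $\hat D$.
3. Put $r_s=2^{-s}h^{1/2}$. For $s=0,1,\ldots$, while $r_s>\rho$, do the following.
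   - The sites send stopped scores at $\theta^{(s)}$, with $H_i\equiv1$ and level $\lambda_s=L(r_s/\rho)^{1/2}+r_sL^2\eta^{-1/2}$.
   - The center clips them at $\lambda_s+B$, and divides their sum by $n$ to obtain $\bar M_s$.
   - It shortens $\hat J^{-1}\bar M_s$ to length $2r_s$ if it is longer, and subtracts it from $\theta^{(s)}$. The nearest point of $\{r_s/(4\sqrt p)\}\mathbb Z^p$ is $\theta^{(s+1)}$.
4. At the last iterate $\tilde\theta$, the sites send stopped scores with level $L$ and multipliers (2.3). The center clips them at $L+B$, obtaining $Y_k$, and returns $\hat\theta=\tilde\theta-n^{-1}\hat D^{-1}\sum_kY_k$.

If a step is undefined, the output is arbitrary. The algorithm uses $O(\log n)$ rounds. With $\psi_k(\theta)=Y_k+n_k\hat D(\theta-\tilde\theta)$, the EL ratio statistic is
$$
W_E(\theta)=\inf\Big\{-2\sum_k\log(K\pi_k):\ \pi_k>0,\ \sum_k\pi_k=1,\ \sum_k\pi_k\psi_k(\theta)=0\Big\}.
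$$
It is minimized at $\hat\theta$ and requires no further communication.

**Remark 1.** For skewed data, clipping $U_k$ at a multiple of its standard deviation typically shifts its mean by an amount of order one. The sum of $K$ such shifts is negligible only if $K=o(\sqrt n)$. In contrast, for nonrandom $\theta^{(0)}$, the stopped score has mean exactly zero at $\theta_0$. The clipping by the center affects a clean site only when a single increment exceeds $B$.

### 2.3. Theoretical properties

The requirements on the tuning are
$$
K=o(n),\quad \eta\to0,\quad B\to\infty,\quad B^{1-\alpha}=o(\rho),\quad \lim_{x\to\infty}\limsup_{n\to\infty}\sum_kw_k1(n_k>xL^2)=0. \tag{2.4}
$$
The case $\alpha=\infty$ stands for bounded estimating functions. Then $B^{1-\alpha}$ is read as zero, and the last term in (1.1) as $b/\sqrt n$.

**Proposition 1.** *Assume Conditions (C1)–(C4) and (2.4). For every sequence of corruptions, $\tilde\theta-\theta_0=O_p(\rho)$. If also $\|\bar D^{-1}\|=O(1)$, then*
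$$
\hat\theta-\theta_0=-n^{-1}\bar D^{-1}\Big(\sum_k\xi_k+e\Big)+o_p(\rho),\qquad \xi_k=[U_k]_L-E[U_k]_L,
$$
*where each coordinate of $e$ is at most $2b(L+B)$ in absolute value.*

**Theorem 1.** (Efficiency and Wilks' theorem under corruption). *Assume Conditions (C1)–(C4), $K=o(n)$, and $\delta_n\to0$. Take $L=B=\delta_n^{1/4}\sqrt n/b$. The following hold for every sequence of corruptions.*

*(a) We have $\sqrt n(\hat\theta-\theta_0)=-\bar J^{-1}n^{-1/2}\sum_kU_k+o_p(1)$, and hence*
$$
\sqrt n\,\bar J^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_p).
$$

*(b) If $\Theta_0\ni\theta_0$ is an affine subspace of fixed codimension $r\ge1$, then $\inf_{\theta\in\Theta_0}W_E(\theta)\xrightarrow{d}\chi_r^2$. In particular, $W_E(\theta_0)\xrightarrow{d}\chi_p^2$.*

**Remark 2.** If all sites are known to be valid, split them into blocks of at most $\sqrt n$ observations and take $b=1$. This adds $O(\sqrt n)$ sites, leaves $\bar J$ unchanged, and gives $\delta_n\to0$. Theorem 1 thus also covers the whole range of $K$ in Zhou, She and Song (2023, Theorems 3 and 6), including fixed $K$.

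**Remark 3.** In scenario (a), the condition $K=o(n)$ can be dropped if small sites may act jointly. Put $s=\sqrt n/b$, which diverges under (1.1). Merge the sites of size below $s$ into groups of size in $[s,2s)$, with at most one smaller group. At most $n/s+1$ units remain, at most $b$ of them are corrupted, and $\delta_n$ increases by at most $2/s$.

The next theorem shows that (1.1) is necessary in the simplest model. Let $\mathcal P$ consist of the laws with mean in $[-1/2,1/2]$, variance at least $1/2$, and $E|W|^\alpha\le2$. For $\alpha=\infty$, the last requirement is $|W|\le1$. With $g(w;\theta)=w-\theta$ and $\Xi=[-1,1]$, these laws satisfy (C1)–(C4).

**Theorem 2.** (Necessity). *Fix any sequence of site sizes and bounds $b\ge1$ with $\delta_n\not\to0$. There is no estimator $T_n$, even one using the pooled observed data, such that $\sqrt n\,\bar J^{1/2}(T_n-\theta_0)\xrightarrow{d}\mathcal N(0,1)$ for every sequence of common laws in $\mathcal P$ and every corruption. This remains true if the corrupted sites are selected independently of the clean data.*

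## 3. DEL Method beyond the Threshold

Let $p=1$, and fix a reference array $(\theta_0,P_1,\ldots,P_K)$. Following Huber (1968), we measure an estimator $T_n$ at a margin $d$ by
$$
\mathrm{Err}(T_n,d)=\sup\max\{P(T_n\ge\theta+d),\ P(T_n\le\theta-d)\}.
$$
The supremum is over all corruptions and all arrays $(\theta,P_1',\ldots,P_K')$ such that $E_{P_k'}g_k(W;\theta)=0$, $|\theta-\theta_0|\le d$, and $|dP_k'/dP_k-1|\le d^{1/3}$. Infima over $T_n$ include estimators that see the pooled corrupted data. Define
$$
\bar\Sigma=n^{-1}\sum_kE\min(n_kJ_kZ^2,L^2).
$$

**Theorem 3.** (Exact minimax constants). *Let $p=1$. Assume Conditions (C1)–(C4), with $Q_k\succeq c_0I$ and $\|A_k\|\le R/2$.*

*(a) Assume (2.4), $B=o(L)$, $bL\asymp\sqrt n$, and $\liminf(\bar D-\bar\Sigma)>0$. At the margin $d=2bL/\{n(\bar D-\bar\Sigma)\}$,*
$$
\inf_{T_n}\mathrm{Err}(T_n,d)=\Phi\big(-d\sqrt{n\bar\Sigma}\big)+o(1),\qquad \mathrm{Err}(\hat\theta,d)=\Phi\big(-d\sqrt{n\bar\Sigma}\big)+o(1).
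$$

*(b) Assume $n_k\equiv m\to\infty$, $J_k\ge c_0$, $b/\sqrt K\to\infty$, and $b/K\to0$. If $\alpha<\infty$, assume also $m^{1-\alpha/2}=o(b/K)$. Put*
$$
d^*=\frac{\sqrt{2\pi}\,b}{\sum_k\sqrt{mJ_k}}.
$$
*For every $\epsilon\in(0,1)$, we have $\inf_{T_n}\mathrm{Err}\{T_n,(1-\epsilon)d^*\}\ge1/2-o(1)$. Moreover, $\mathrm{Err}\{\hat\theta,(1+\epsilon)d^*\}\to0$ if $L=\kappa\sqrt m$ with a sufficiently small constant $\kappa$, and $B=o(L)$ satisfies (2.4). Such a $B$ exists.*

Thus, in the critical range, $\bar\Sigma$ replaces the information $\bar J$. Each level $L$ allowed in part (a) is optimal at the margin that it determines.

## 4. Examples

**Example 1.** (Logistic regression with unbalanced covariates). Let $g_k$ be the logistic score, with bounded covariates whose pooled second-moment matrix has eigenvalues bounded away from zero. Then $S_k=-Q_k$, so (C3) holds with $A_k=-I$, even if a covariate is constant within a site. The inequality in (C1) follows from $\sum_kw_k\|\mu_k\|^2\ge\|\sum_kw_k\mu_k\|^2$ and the strong concavity of the pooled expected log likelihood on compact sets. Here $\alpha=\infty$.

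For equal sizes $m\to\infty$, however slowly, Theorem 1 applies whenever $b=o(\sqrt K)$. For any $b=o(K)$, Proposition 1 with $L=B=\sqrt m$ gives $\tilde\theta-\theta_0=O_p\{n^{-1/2}+b/(K\sqrt m)\}$. This rate has neither a logarithm nor a $1/m$ term.

**Example 2.** (The cost of critical corruption). Consider a common mean of bounded variables with unit variances, equal sizes $m\to\infty$, and $K\to\infty$. For $L=\sqrt m$, we have $\bar D\approx0.683$ and $\bar\Sigma\approx0.516$. If $b\approx0.227\sqrt K$, Theorem 3(a) gives minimax error probability $0.025$ at the margin $2.73/\sqrt n$. The corresponding margin without corruption is $1.96/\sqrt n$.

## 5. Discussion

Condition (1.1) determines how many invalid sources efficient DEL inference can tolerate. Its first term reflects parameter shifts hidden within the sampling error of a site. Its second term reflects outliers that imitate a heavy tail.

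The estimator has the influence function of the efficient centralized estimator on the clean data. We do not claim exact equality with that estimator, or a limit law for site-specific Lagrange multipliers. The tuning uses $b$, $\alpha$, and $R$, and we have not studied its finite-sample behavior. Exact constants for vector parameters, and a data-driven choice of $L$ for a prescribed margin, are not treated here.

## Appendix A: Conditions

The conditions concern the clean data. The constants $c_0,C_0,R>0$ and $\alpha\in(2,\infty]$, the set $\Xi$, and the function $\omega$ do not depend on $n$ or $k$.

**(C1)** The set $\Xi$ is compact and contains the closed ball $\mathcal D$ of radius $c_0$ about $\theta_0$. Each $g_k$ has dimension at most $C_0$, and $\mu_k(\theta_0)=0$. For all $\theta\in\Xi$, $\sum_kw_k\|\mu_k(\theta)\|^2\ge c_0\|\theta-\theta_0\|^2$.

**(C2)** For all $\theta\in\Xi$, $E\|g_{ki}(\theta)\|^\alpha\le C_0$. If $\alpha=\infty$, this means $\|g_{ki}(\theta)\|\le C_0$.

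**(C3)** There is a matrix $A_k$ with $A_kQ_k=S_k^T$ and $\|A_k\|\le R$, where $R$ is known.

**(C4)** Each $g_{ki}$ is continuously differentiable on $\mathcal D$, and the variables $\|G_{ki}(\theta_0)\|$ are uniformly integrable. On $\mathcal D$, $E\|G_{ki}(\theta)-G_{ki}(\theta')\|\le\omega(\|\theta-\theta'\|)$, where $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$.

If the pairs $(g_k,P_k)$ come from a fixed finite list, these conditions follow from those of Zhou, She and Song (2023), for $R$ large enough. In general, we require uniformity over the sites, but neither full rank nor identification at any one site.

## Appendix B: Proofs

The constants $c,C>0$ do not depend on $n$, $k$, or the corruption. If $\alpha=\infty$, moment inequalities other than (B.2) are used with exponent four. Sections B.1 and B.2 assume (2.4).

### B.1. Preliminary results

For $\|\theta-\theta_0\|\le r\le c_0$, Conditions (C2) and (C4) give
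$$
\|\mu_k(\theta)-S_k(\theta-\theta_0)\|\le r\omega(r),\qquad E\|g_{ki}(\theta)-g_{ki}(\theta_0)\|^2\le Cr^{(\alpha-2)/(\alpha-1)}. \tag{B.1}
$$
The second bound interpolates between the first-moment bound $Cr$ and (C2). It follows that $\|\mu_k(\theta)\|\le C\|\theta-\theta_0\|$ on $\Xi$. Letting $\theta\to\theta_0$ in (C1) gives $\sum_kw_kS_k^TS_k\succeq c_0I$. Because $S_k^TS_k=A_kQ_k^2A_k^T\preceq CJ_k$, we have $cI\preceq\bar J\preceq CI$.

By (2.4), the inactive sites have total weight $o(1)$. The corrupted active sites have total weight at most $bL^2\eta^{-1/4}/n\le\eta^{3/4}$.

A site-level term is called $o(n_k)$ if it is at most $n_k\varepsilon(n_k)$ in norm, for one bounded function $\varepsilon$ that tends to zero. Such terms sum to $o(n)$, because $K=o(n)$. Note that $n_k\to\infty$ forces $n\to\infty$.

We use two standard facts. The Marcinkiewicz–Zygmund inequality gives $E\|U_k\|^\alpha\le Cn_k^{\alpha/2}$. Also, each coordinate of $U_k$ can be coupled with a centered normal variable of the same variance, with mean squared difference $o(n_k)$. This *normal coupling* exists because, along subsequences, the central limit theorem holds and the second moments converge.

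**Lemma 1.** *With probability tending to one, $\theta^{(0)}$ lies in a nonrandom set $\mathcal G_0$ of bounded cardinality, all of whose points are within $Ch$ of $\theta_0$.*

*Proof.* A clean $f_k(\theta)$ has mean $\|\mu_k(\theta)\|^2$ and variance at most $C/n_k$. Clipping changes the mean by at most $C\eta^{1/2}$ and does not increase the variance. Corruption changes the criterion by at most $2\eta^{1/4}$. The grid has $O(h^{-p})$ points, and $n^{-1/2}\le\eta$. Uniformly on the grid, the criterion therefore equals
$$
\sum_{k\text{ active}}w_k\|\mu_k(\theta)\|^2+O_p(\eta^{1/4}+\eta h^{-p/2}).
$$
The remainder is $o_p(h^2)$, and the sum lies between $c\|\theta-\theta_0\|^2$ and $C\|\theta-\theta_0\|^2$. Compare $\theta^{(0)}$ with the grid point nearest to $\theta_0$. ∎

By a union bound over $\mathcal G_0$, we may treat $\theta^{(0)}$ as nonrandom when bounding clean quantities. The weights $A_{ki}$ are then predictable for the filtration $\mathcal F_i=\sigma(W_{k1},\ldots,W_{ki})$.

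**Lemma 2.** *As $i\to\infty$, uniformly in $k$ and in nonrandom $\theta$ with $\|\theta-\theta_0\|\le Ch^{1/2}$,*
$$
E\|A_{ki}g_{ki}(\theta)-A_kg_{ki}(\theta_0)\|^2+E\|A_{ki}S_k-J_k\|+E\|\hat J_{ki}-J_k\|\to0.
$$
*Moreover, $\hat J=\bar J+o_p(1)$ and $\hat D=\bar D+o_p(1)$.*

*Proof.* Uniform integrability, (C4), and (B.1) give $E\|\hat S_{ki}-S_k\|+E\|\hat Q_{ki}-Q_k\|\to0$. The population version of the criterion in (2.1) is $\|(A-A_k)Q_k^{1/2}\|^2-\mathrm{tr}J_k$. Comparing $A_{ki}$ with $A_k$ gives
$$
\|(A_{ki}-A_k)Q_k^{1/2}\|^2\le2R^2\|\hat Q_{ki}-Q_k\|+4R\|\hat S_{ki}-S_k\|.
$$
The first assertion follows from this bound, (B.1), and $S_k=Q_kA_k^T$.

We have $\|D_k(J)\|\le\|J\|$, and the maps $D_k$ are equicontinuous on bounded sets of positive semidefinite matrices. Indeed, row $j$ is small when $J_{jj}$ is small, and otherwise $\mathcal N(0,J_{jj})$ is continuous in total variation. Hence the clean messages in Step 2 converge in mean to $J_k$ and $D_k(J_k)$. For large $n$, clipping only moves them closer to these bounded targets. Corruption contributes $O(\eta^{1/4})$. ∎

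In (2.2), we have $|N_T|\le\lambda+|X_T|$. For nonrandom $\theta$ and large $n$, it follows that
$$
E\big|N_T-[N_T]_{\lambda+B}\big|\le\sum_iE(|X_i|-B)_+\le Cn_kB^{1-\alpha}. \tag{B.2}
$$

**Lemma 3.** *We have $\tilde\theta-\theta_0=O_p(\rho)$.*

*Proof.* Fix $x\ge1$ and $\epsilon>0$, and consider the rounds with $r_s>x\rho$. For $s\ge1$, let $\mathcal G_s$ consist of the lattice points available for $\theta^{(s)}$ that are within $r_s$ of $\theta_0$. These sets have bounded cardinality. For $\theta\in\mathcal G_s$, split each clean increment into a martingale difference and the drift $A_{ki}\mu_k(\theta)$. We bound four contributions to $\bar M_s-\bar J(\theta-\theta_0)$, simultaneously over these $s$ and $\theta$.

(i) The stopped martingale parts are independent and centered, with variances at most $Cn_k$. Their contribution exceeds $\epsilon r_s$ for some $(s,\theta)$ with probability at most $C\sum_s(\epsilon^2nr_s^2)^{-1}\le C(\epsilon x)^{-2}$.

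(ii) By (B.2), the corresponding probability for the clipping errors is at most $C\sum_sB^{1-\alpha}/(\epsilon r_s)=o(1)$.

(iii) At an active site, the accumulated drift is at most $Cn_kr_s\le C\eta^{1/4}\lambda_s\le\lambda_s/2$. Doob's inequality gives $P(T<n_k)\le Cn_k\rho/(L^2r_s)$. Let $\chi_k$ indicate that $T<n_k$ for some coordinate and some $(s,\theta)$. Summing over $s$ gives $E\chi_k\le C\min\{1,n_k/(xL^2)\}$. By (B.1), the drift contribution differs from $\bar J(\theta-\theta_0)$ by at most
$$
Cr_s\Big\{n^{-1}\sum_{k,i}\|A_{ki}S_k-J_k\|+\sum_{k\text{ active}}w_k\chi_k+o(1)\Big\}.
$$
The expression in braces does not depend on $(s,\theta)$. By Lemma 2 and (2.4), its mean tends to zero as $n\to\infty$ and then $x\to\infty$.

(iv) Corruption changes each coordinate by at most $4b\lambda_s/n\le4r_s(x^{-1/2}+\eta^{1/2})$.

Take $\epsilon$ small and use $\hat J=\bar J+o_p(1)$. With probability tending to one as $n\to\infty$ and then $x\to\infty$, every such round with $\theta^{(s)}\in\mathcal G_s$ satisfies
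$$
\|\hat J^{-1}\bar M_s-(\theta^{(s)}-\theta_0)\|\le r_s/4.
$$
The step is then not shortened, and rounding adds at most $r_s/8$. Hence $\theta^{(s+1)}\in\mathcal G_{s+1}$. By induction, the first iterate with $r_s\le x\rho$ is within $x\rho$ of $\theta_0$. Each later step has length at most $3r_s$, so $\|\tilde\theta-\theta_0\|\le7x\rho$. ∎

The next lemma shows that the stopped martingale reproduces the clipped efficient score.

**Lemma 4.** *Let $\theta=\theta_0+O(\rho)$ be nonrandom. At a clean active site, consider coordinate $j$ of (2.2), with level $L$ and multipliers (2.3). Then*
$$
E\{N_T-[(U_k)_j]_L\}^2=o(n_k),\qquad E\Big(\sum_{i\le T}H_i\Big)(J_k)_{j\cdot}=n_k\{D_k(J_k)\}_{j\cdot}+o(n_k).
$$

*Proof.* Write $m=n_k$ and $\sigma^2=(J_k)_{jj}$. Let $X_i^0$ be coordinate $j$ of $A_kg_{ki}(\theta_0)$, and put $u_i=\sum_{l\le i}X_l^0$. The accumulated drift is $O(m\rho)=O(\sqrt m\,\eta^{7/8})$. Lemma 2 and Doob's inequality give, for any predictable $a_l\in[0,1]$,
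$$
E\max_i\Big|\sum_{l\le i}a_l(X_l-X_l^0)\Big|^2=o(m). \tag{B.3}
$$
Both errors in the lemma are $O(m)$. It therefore suffices to consider sequences with $m\to\infty$ along which $\sigma$ converges. If $\sigma\to0$, both assertions follow from (B.3) and $\|(J_k)_{j\cdot}\|\le C\sigma$. Suppose that the limit is positive.

Define $\varphi_i(y)=E[y+u_m-u_i]_L$ and $F_i=\varphi_i(u_i)$. Then $F_i=E([u_m]_L\mid\mathcal F_i)$ is a martingale with values in $[-L,L]$. The normal coupling gives $F_0=o(\sqrt m)$. For almost every $y$,
$$
\varphi_i'(y)=P(|y+u_m-u_i|\le L).
$$
Fix $\epsilon>0$, and let $\epsilon m\le i\le(1-\epsilon)m$. By the central limit theorem, $\varphi_i'$ is uniformly within $o(1)$ of
$$
\gamma_i(y)=P_Z(|y+\sigma\sqrt{m-i}\,Z|\le L).
$$
The Lipschitz constant of $\gamma_i$ is $O\{(\epsilon m)^{-1/2}\}$. Hence
$$
F_i=\varphi_i(u_{i-1})+\gamma_i(u_{i-1})X_i^0+e_i,\qquad |e_i|\le|X_i^0|\min\{1,o(1)(1+|X_i^0|)\}.
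$$
By (C2), $Ee_i^2=o(1)$. Subtracting the conditional mean gives
$$
F_i-F_{i-1}=\gamma_i(u_{i-1})X_i^0+e_i-E(e_i\mid\mathcal F_{i-1}).
$$
By (B.3) and Lemma 2, the normal laws defining $H_i$ and $\gamma_i(u_{i-1})$ have total variation distance $o_p(1)$. Thus $E(F_i-F_{i-1}-H_iX_i^0)^2=o(1)$, uniformly over these $i$. For the remaining indices, this quantity is bounded. Apply Doob's inequality and (B.3), and let $\epsilon\to0$, to obtain
$$
E\max_i(N_i-F_i)^2=o(m). \tag{B.4}
$$

On $\{T<m\}$, we have $|N_T|\ge L\ge|F_T|$. Therefore
$$
E\{(F_m-F_T)^2\mid\mathcal F_T\}\le L^2-F_T^2\le2|N_T|\,|N_T-F_T|.
$$
Because $EN_T^2=O(m)$, the Cauchy–Schwarz inequality and (B.4) give $E(F_m-F_T)^2=o(m)$. This proves the first assertion.

Finally, martingale orthogonality, (B.3), and the first assertion yield
$$
\sigma^2E\sum_{i\le T}H_i=E\Big(u_m\sum_{i\le T}H_iX_i^0\Big)=E(u_m[u_m]_L)+o(m).
$$
By the normal coupling and Gaussian integration by parts, the right side is $m\sigma^2P_Z(|\sigma\sqrt mZ|\le L)+o(m)$. ∎

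### B.2. Proof of Proposition 1

The first assertion is Lemma 3. The point $\tilde\theta$ lies on a nonrandom lattice of mesh at least $\rho/(4\sqrt p)$. With probability arbitrarily close to one, it thus belongs to a nonrandom set of boundedly many points $\theta=\theta_0+O(\rho)$. It suffices to analyze each such point.

Let $Y_k^0$ be the clean clipped message at $\theta$. Clipping at $L+B$ does not increase the distance to $[U_k]_L$. Lemma 4 therefore gives
$$
\sum_kE\|Y_k^0-[U_k]_L\|^2=o(n). \tag{B.5}
$$
By independence, $\sum_k(Y_k^0-EY_k^0)=\sum_k\xi_k+o_p(\sqrt n)$. By predictability,
$$
EN_T=\sum_iE\big[1(T\ge i)H_i\{A_{ki}\mu_k(\theta)\}_j\big].
$$
Together with (B.1), (B.2), and Lemmas 2 and 4, this gives $n^{-1}\sum_kEY_k^0=\bar D(\theta-\theta_0)+o(\rho)$. With $e=\sum_k(Y_k-Y_k^0)$, we obtain
$$
n^{-1}\sum_kY_k=\bar D(\tilde\theta-\theta_0)+n^{-1}\Big(\sum_k\xi_k+e\Big)+o_p(\rho).
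$$
At most $b$ terms of $e$ are nonzero, and their coordinates are bounded by $2(L+B)$. The result follows from $\hat D=\bar D+o_p(1)$. ∎

### B.3. Proof of Theorem 1

The choice of $L$ gives
$$
bL=o(\sqrt n),\qquad Ln^{-1/(2\alpha-2)}\ge\delta_n^{-3/4},\qquad \sum_kw_k\min(1,n_k/L^2)\le\delta_n^{1/2}.
$$
Hence (2.4) holds, $\rho\sim n^{-1/2}$, and $\max_kw_k\to0$. The last bound also gives $\bar D=\bar J+o(1)$. Combined with the uniform integrability of $\|U_k\|^2/n_k$, it gives $\sum_kE\|U_k-[U_k]_L\|^2=o(n)$. Part (a) follows from Proposition 1 and Lyapunov's theorem.

For (b), (B.5) and $bL^2=o(n)$ imply $\sum_k\|Y_k-[U_k]_L\|^2=o_p(n)$. The matrix $n^{-1}\sum_k[U_k]_L[U_k]_L^T$ has mean $\bar J+o(1)$, and its entries have variances $O(L^2/n)$. For fixed $M$, uniformly over $\|\theta-\hat\theta\|\le M/\sqrt n$, we thus have
$$
\max_k\|\psi_k(\theta)\|=o_p(\sqrt n),\qquad n^{-1}\sum_k\psi_k(\theta)\psi_k(\theta)^T=\bar J+o_p(1).
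$$
Also, $\sum_k\psi_k(\theta)=n\hat D(\theta-\hat\theta)$. By Lagrange duality, $W_E(\theta)$ is the supremum over $t$ of
$$
2\sum_k\log\{1+n^{-1/2}t^T\psi_k(\theta)\}=2\sqrt n\,t^T\bar J(\theta-\hat\theta)-t^T\bar Jt+o_p(1),
$$
where the expansion is uniform for bounded $t$. Concavity in $t$ yields $W_E(\theta)=n(\theta-\hat\theta)^T\bar J(\theta-\hat\theta)+o_p(1)$, uniformly on the ball.

Each sublevel set of $W_E$ is the image of a convex set of weights under the linear-fractional map
$$
\pi\mapsto\tilde\theta-\hat D^{-1}\sum_k\pi_kY_k\Big/\sum_k\pi_kn_k.
$$
It is therefore convex. Since $W_E(\hat\theta)=0$, it follows that $W_E\ge cM^2-o_p(1)$ outside the ball. Letting $M\to\infty$, the infimum over $\Theta_0$ equals that of the quadratic form, up to $o_p(1)$. By (a), its limit is $\chi_r^2$. ∎

### B.4. Proof of Theorem 2

Suppose that $T_n$ exists. Let $P_\theta$ be the law on $\{-1,1\}$ with mean $\theta$. In a model that is differentiable in quadratic mean with nonsingular information, a regular estimator with the efficient normal limit is asymptotically linear in the score (van der Vaart (1998, Lemma 8.14)). Hence, under $P_0$ and without corruption,
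$$
\sqrt nT_n=n^{-1/2}\sum_{k,i}W_{ki}+o_p(1). \tag{B.6}
$$
Along a subsequence, one of the two terms in (1.1) is at least $2c$, for some $c\in(0,1)$. If $\alpha=\infty$, we may take it to be the first, because $w_k\ge1/n$.

*The first term.* The set $\mathcal S=\{k:b^2w_k\ge c\}$ has total weight at least $c$. Passing to a further subsequence, we choose probabilities $\pi_k$ as follows.

- If $\max_kw_k$ stays away from zero, set $\pi_k=1$ at one largest site and $\pi_k=0$ elsewhere.
- If $\max_kw_k\to0$, then $b\to\infty$. Set $\pi_k=1(k\in\mathcal S)\sqrt{cw_k}/2$, so that $\sum_k\pi_k\le b/2$.

Independently with probability $\pi_k$, replace the data at site $k$ by a sample from $P_{1/\sqrt{n_k}}$. More than $b$ sites are selected with probability $o(1)$. Abstaining on that event does not affect any limit.

The likelihood ratio of this mixture to the clean law has second moment
$$
\prod_k\big[1+\pi_k^2\{(1+1/n_k)^{n_k}-1\}\big]\le\exp\Big(2\sum_k\pi_k^2\Big)\le e^2.
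$$
Thus (B.6) also holds for the corrupted observations. Their normalized sum has variance at most two. Its mean is $\sum_k\pi_k\sqrt{w_k}$, which is at most one and bounded away from zero. By uniform integrability, it cannot converge to $\mathcal N(0,1)$, a contradiction.

*The second term.* We use a standard tail perturbation; see, for example, Lugosi and Mendelson (2021). Put $\pi=cn^{-\alpha/(2\alpha-2)}$, so that $n\pi\le b/2$ and $n\pi\to\infty$. Replace each observation from $P_0$ by the value $\pi^{-1/\alpha}$, independently with probability $\pi$. At most $b$ sites are affected, with probability tending to one.

The result is also a clean sample from a law in $\mathcal P$ with mean $c^{1-1/\alpha}n^{-1/2}$ and variance tending to one. So $\sqrt nT_n$ converges both to $\mathcal N(0,1)$ and to $\mathcal N(c^{1-1/\alpha},1)$, a contradiction. ∎

### B.5. Proof of Theorem 3

*Upper bounds.* In both parts, the margin tends to zero. For the arrays in the definition of $\mathrm{Err}$, the quantities $\mu_k$, $S_k$, $Q_k$, $A_k$, and $J_k$ change by $o(1)$ uniformly, and so do $\bar D$ and $\bar\Sigma$. These arrays satisfy (C1)–(C4) with common constants. In particular, (C1) follows from (B.1) near the new parameter, and from the uniform convergence of the $\mu_k$ away from it. By (2.4), $\bar D$ and $\bar\Sigma$ are bounded away from zero. Proposition 1 therefore applies along every sequence of such arrays and corruptions.

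In (a), we have $|\xi_k|\le2L=o(\sqrt n)$, and the normal coupling gives $n^{-1}\sum_k\mathrm{Var}(\xi_k)=\bar\Sigma+o(1)$. Also, $|e|\le2bL\{1+o(1)\}$. Each error probability is thus at most
$$
\Phi\Big(-\frac{n\bar Dd-2bL}{\sqrt{n\bar\Sigma}}\Big)+o(1)=\Phi\big(-d\sqrt{n\bar\Sigma}\big)+o(1).
$$

In (b), we have $\rho\sim bL/n$, $\eta\to0$, and $L^{1-\alpha}=o(\rho)$, so a suitable $B$ exists. Since $n^{-1}\sum_k\xi_k=o_p(\rho)$, we obtain $|\hat\theta-\theta|\le\{2bL/(n\bar D)\}\{1+o_p(1)\}$. The claim follows from
$$
n\bar D=\sum_kmJ_k\{2\Phi(\kappa/\sqrt{J_k})-1\}=\{1+O(\kappa^2)\}\,2bL/d^*.
$$

*Two alternatives.* Let $d$ be the margin in (a), or $(1-\epsilon)d^*$ in (b). In both cases, $\max_kn_kd^2\to0$. Indeed, in (a) we have $d\asymp n^{-1/2}$ and, by (2.4), $\max_kw_k\to0$. In (b), we have $md^2\asymp(b/K)^2$.

Let $\tilde g_k$ be $g_k(\cdot;\theta_0)1\{\|g_k(\cdot;\theta_0)\|\le d^{-1/2}\}$ minus its mean. By (B.1) and (C2),
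$$
\Gamma_k^\pm=E\{g_{ki}(\theta_0\pm d)\tilde g_k(W_{ki})^T\}=Q_k+o(1).
$$
Define
$$
\zeta_k^\pm=-\tilde g_k^T(\Gamma_k^\pm)^{-1}\mu_k(\theta_0\pm d),
$$
and let $P_k^\pm$ have density $1+\zeta_k^\pm$ with respect to $P_k$. This law satisfies the moment condition exactly at $\theta_0\pm d$, and $|\zeta_k^\pm|\le C\sqrt d$. Both arrays therefore enter the supremum defining $\mathrm{Err}$. Moreover, $\zeta_k^\pm/d=\mp A_kg_k(\cdot;\theta_0)+o(1)$ in $L_2(P_k)$.

Write the likelihood ratio of site $k$ as $\prod_i\{1+\zeta_k^\pm(W_{ki})\}=1+dV_k^\pm$. The terms of degree at least two in this product have total second moment $O(n_k^2d^4)$. Hence
$$
EV_k^\pm=0,\qquad E(V_k^\pm\pm U_k)^2=o(n_k). \tag{B.7}
$$

We use the following observation. Suppose that $b\to\infty$, and that the total variation distances between the laws of the site samples and some target laws sum to at most $\{1-\epsilon+o(1)\}b$. Independent maximal couplings then produce the target laws. By Chebyshev's inequality, they change at most $b$ sites with probability tending to one. If $\mathbb Q^\pm$ are the resulting joint target laws, the events $\{T_n\le\theta_0\}$ and $\{T_n\ge\theta_0\}$ give
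$$
2\,\mathrm{Err}(T_n,d)\ge1-\mathrm{TV}(\mathbb Q^+,\mathbb Q^-)-o(1). \tag{B.8}
$$

*Lower bound in (b).* Take the reference law as the target under both alternatives. By (B.7) and the normal coupling, the distances sum to
$$
\frac d2\sum_kE|V_k^\pm|=\{1+o(1)\}\,d\sum_k\sqrt{mJ_k/(2\pi)}=\{1-\epsilon+o(1)\}b.
$$
Now apply (B.8) with $\mathbb Q^+=\mathbb Q^-$.

*Lower bound in (a).* Here $b\asymp\sqrt n/L\to\infty$. Fix $\epsilon\in(0,1)$, and take the target densities $1+d\Upsilon_k^\pm$, where
$$
\Upsilon_k^\pm=(1-\epsilon)\{[V_k^\pm]_L-E[V_k^\pm]_L\}+\epsilon V_k^\pm.
$$
They are nonnegative because $dL\to0$. The distance at site $k$ is at most
$$
(1-\epsilon)d\max\{E(V_k^\pm-L)_+,\ E(-V_k^\pm-L)_+\}.
$$
For all real $x$ and $y$, we have $L|(x-L)_+-(y-L)_+|\le|x-y|(|x|+|y|)$. By (B.7) and the normal coupling, both expectations therefore equal $E(\sqrt{n_kJ_k}Z-L)_++o(n_k)/L$. Gaussian integration by parts gives
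$$
2L\sum_kE(\sqrt{n_kJ_k}Z-L)_+=n(\bar D-\bar\Sigma).
$$
The distances thus sum to at most $(1-\epsilon)b+o(dn/L)=\{1-\epsilon+o(1)\}b$, and (B.8) applies.

Put $\Upsilon_k=(1-\epsilon)\xi_k+\epsilon U_k$ and
$$
v^2=d^2\sum_kE\Upsilon_k^2=nd^2\bar\Sigma+O(\epsilon)+o(1).
$$
By (B.7), $\sum_kE(\Upsilon_k^\pm\pm\Upsilon_k)^2=o(n)$. The variables $d\Upsilon_k$ satisfy Lyapunov's condition, because $\max_kw_k\to0$. Under the reference law, expansion of the logarithm gives
$$
\sum_k\log(1+d\Upsilon_k^\pm)=\mp d\sum_k\Upsilon_k-v^2/2+o_p(1),
$$
where $d\sum_k\Upsilon_k$ is asymptotically $\mathcal N(0,v^2)$. Apply Fatou's lemma to the minimum of the two likelihood ratios, along subsequences on which $v$ converges. This gives
$$
1-\mathrm{TV}(\mathbb Q^+,\mathbb Q^-)\ge E\exp(-v|Z|-v^2/2)-o(1)=2\Phi(-v)-o(1).
$$
Substitute this into (B.8), and let $\epsilon\to0$. ∎
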